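# Exact Matrix Completion under General Structural Constraints: Sharp Bounds without Spikiness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many entries of a matrix are needed before norm minimization returns that matrix exactly, for an arbitrary norm and an arbitrary target. Let $N$ be the number of entries and $\delta$ the statistical dimension of the error cone, so that about $\delta$ Gaussian measurements are needed. We prove that some $(1+o(1))\sqrt{N\delta/\log(N/\delta)}$ entries always suffice, with no spikiness or incoherence assumption. This is optimal, including the constant $1$, throughout the range $1\ll\delta\ll N$. We also attach leverage scores to any error cone. Sampling entries according to their square roots gives exact and stable recovery from $O(\sqrt{N\delta\log N})$ entries, and this supplies a notion of incoherence for every norm. The analysis rests on two intermediate results: (a) a characterization, up to universal constants, of the smallest recovering set, and (b) an $\ell_1$ restricted isometry property for entry sampling that holds on the whole error cone.

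## 1 Introduction

Exact matrix completion is well understood for the nuclear norm. An incoherent $n\times n$ matrix of rank $r$ is recovered from few uniformly sampled entries (Candès and Recht, 2009), and the optimal order is now known to be $rn\log n$ (Hariri, 2026; Yan et al., 2026). Incoherence can be dropped if the entries are sampled according to the leverage scores of the target (Chen et al., 2015). These results use the specific geometry of the nuclear norm. Under Gaussian measurements one theorem covers every norm: exact recovery sets in at the statistical dimension $\delta$ of the error cone, which is essentially its squared Gaussian width (Gordon, 1988; Chandrasekaran et al., 2012; Amelunxen et al., 2014).

Gunasekar, Banerjee and Ghosh (2016) proposed a comparable theory for entry sampling under any norm. They assume that the target is not spiky, and their error bounds contain a term that persists at zero noise. They attribute this term to the absence of an incoherence condition. For a general norm, however, it is unclear what incoherence should mean, and a more basic question appears not to have been asked:

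> If a norm recovers a matrix from $\delta$ Gaussian measurements, must it recover that matrix *exactly* from some small set of entries? How many entries are needed, and which ones?

Such a set has to meet the support of every nonzero descent direction, however spiky. It is not obvious that $o(N)$ entries suffice when $\delta=o(N)$. Without convexity they do not: the union of the coordinate axes is a cone of squared width $O(\log N)$ that needs all $N$ entries.

We show that the worst-case answer is the geometric mean of $\delta$ and $N$, divided by $\sqrt{\log(N/\delta)}$. The contributions are as follows.

- Theorems 1a and 2 determine the worst-case number of entries, with its leading constant. Together they form a sharp version of Gordon's escape theorem for coordinate subspaces.
- Theorem 1b gives exact and stable recovery from independently sampled entries for every norm. It covers uniform sampling under a general incoherence condition.
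- Theorem 3 characterizes the smallest recovering set for each individual cone. Theorem 4 gives a restricted isometry with no spikiness restriction.

Theorem 2 also shows that the $O(\delta\log d)$ sample complexity stated by Gunasekar et al. does not hold for all norms (Remark 4). Our proofs do not use their theorems.

**Notations and Preliminaries**

Let $N=d_1d_2\ge3$ and $d=d_1+d_2$. We identify $\mathbb R^{d_1\times d_2}$ with $\mathbb R^N$ and index entries by $i\in[N]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ are the Frobenius, nuclear and spectral norms. The all-ones matrix is $\mathbf 1$. For $\Omega\subseteq[N]$, its indicator is $\mathbf 1_\Omega$, and $P_\Omega$ is restriction to $\Omega$. We write $G$ for a standard Gaussian matrix and $g$ for a standard Gaussian scalar.

For a closed convex cone $C$, let $C^\circ$ be its polar and $\Pi_C$ the Euclidean projection onto it. We use the standard identities

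$$x-\Pi_Cx=\Pi_{C^\circ}x,\qquad \|\Pi_Cx\|_F=\max_{u\in C,\ \|u\|_F\le1}\langle x,u\rangle,\qquad \tfrac12\|\Pi_Cx\|_F^2=\max_{u\in C}\Big\{\langle x,u\rangle-\tfrac12\|u\|_F^2\Big\}.\tag{1}$$

The last maximum is attained at $\Pi_Cx$, which is also the gradient of the function it defines.

**Definition 1 (Statistical Dimension).** $\delta(C)=\mathbb E\|\Pi_CG\|_F^2$. The Gaussian width of a set is $w_G(S)=\mathbb E\sup_{x\in S}\langle G,x\rangle$. If $w$ is the width of the set of unit vectors in $C$, then $w^2\le\delta(C)\le w^2+1$ (Amelunxen et al., 2014, Proposition 10.2).

**Definition 2 (Centre, Leverage Scores and Coherence).** For $C\neq\{0\}$, the centre $s$, the leverage scores $\ell_i^2$ and the coherence $\mu$ are

$$s(C)=\mathbb E\,\Pi_CG,\qquad \ell_i^2=\mathbb E(\Pi_CG)_i^2,\qquad \mu=\frac N\delta\max_i\ell_i^2 .$$

Thus $\sum_i\ell_i^2=\delta$ and $\|s\|_F^2\le\delta$.

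**Definition 3 (Completion Number).** $\tau(C)$ is the least size of a set $\Omega$ such that $C\cap\ker P_\Omega=\{0\}$.

## 2 Structured Matrix Completion

The target is any $\Theta^*\neq0$. We observe $y=P_\Omega\Theta^*+\eta$, where $\eta$ is an arbitrary noise vector.

**Selected Entries:** The set $\Omega$ may depend on the target. A lower bound in this model applies to every sampling scheme.

**Sampled Entries:** Each $i$ belongs to $\Omega$ independently with probability $p_i>0$. Sampling is uniform if $p_i\equiv p$.

**Structural Constraints:** Structure is expressed through an arbitrary norm $\mathcal R$. Its error cone is

$$\mathcal T=\overline{\operatorname{cone}}\{\Delta:\mathcal R(\Theta^*+\Delta)\le\mathcal R(\Theta^*)\}.$$

Unless another cone is named, $\delta,s,\ell_i,\mu$ refer to $\mathcal T$.

### 2.1 Special Cases and Applications

**Example 1 (Subspaces).** For a subspace, $s=0$, the numbers $\ell_i^2$ are the usual leverage scores, and both $\tau$ and $\delta$ equal the dimension.

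**Example 2 (Symmetric Structures).** If a transitive group of permutations of the entries preserves $\mathcal R$ and $\Theta^*$, then all leverage scores are equal and $\mu=1$.

**Example 3 (Additive Decomposition).** Let $d_1=d_2=n$ and $\Theta^*=\mathbf 1$, and take the robust PCA norm

$$\mathcal R(\Theta)=\min_{\Theta_1+\Theta_2=\Theta}\Big\{\|\Theta_1\|_*+\sqrt{\tfrac{\log n}{n}}\,\|\Theta_2\|_1\Big\}.$$

Here $\mu=1$ and $\delta=O(n)$. Nevertheless, no set of fewer than $n^{3/2}/\sqrt{\log n}$ entries recovers the target (Appendix B). Theorem 1a shows that this order is exact.

### 2.2 Structured Matrix Estimator

We use the constrained norm minimizer, with no bound on the entries:

$$\widehat\Theta\in\operatorname*{argmin}_\Theta\ \mathcal R(\Theta)\quad\text{s.t.}\quad\|P_\Omega\Theta-y\|_2\le\lambda.\tag{2}$$

Write $\widehat\Delta=\widehat\Theta-\Theta^*$. We say that $\Omega$ *recovers* $\Theta^*$ if $\Theta^*$ is the only solution when $\eta=0$ and $\lambda=0$. This holds whenever $\mathcal T\cap\ker P_\Omega=\{0\}$. At $\lambda=0$ the generalized Dantzig selector is the same program.

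## 3 Main Results

**Theorem 1a (Selected Entries).** *There is a universal constant $c_1$ with the following property. Let $C\subseteq\mathbb R^N$ be a nonzero closed convex cone, and put $\delta=\delta(C)$ and $L=\log(eN/\delta)$. Then*

$$\tau(C)\le\Big(1+c_1\frac{\log(eL)}{L}\Big)\sqrt{\frac{N\delta}{L}}.$$

*Taking $C=\mathcal T$, every target is recovered from this many entries under every norm.*

**Theorem 1b (Sampled Entries).** *There is a universal constant $c_0$ with the following property. Suppose that for each $i$,*

$$p_i=1\qquad\text{or}\qquad p_i\sqrt{\log(e/p_i)}\ \ge\ c_0\,\ell_i\sqrt{\log N}.\tag{3}$$

*Then $\Omega$ recovers $\Theta^*$ with probability at least $1-2N^{-2}$. If the sampling is also uniform, then with the same probability, for all $\eta$ and all $\lambda\ge\|\eta\|_2$,*

$$\|\widehat\Delta\|_1\le\frac{4\lambda\sqrt{|\Omega|}}{p},\qquad \|\widehat\Delta\|_F\le\sqrt{\frac{2\pi\mu\delta}{N}}\ \|\widehat\Delta\|_1 .$$

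**Theorem 2 (Lower Bound).** *For an integer $1\le m\le N/4-1$, let $\Theta^*=\mathbf 1$ and*

$$\mathcal R(\Theta)=\min_{t\in\mathbb R}\Big\{|t|+\frac{\max\{m\|\Theta-t\mathbf 1\|_\infty,\ \|\Theta-t\mathbf 1\|_1\}}{m+1}\Big\}.$$

*Then $\mu=1$ and*

$$\sqrt\delta\le\frac{\sqrt N+(m+1)\sqrt{2\log(9N/m)}}{\sqrt{N-2m-2}}.\tag{4}$$

*For every $\Omega$ with $1\le|\Omega|\le m$, every solution of (2) with $\eta=0$, $\lambda=0$ satisfies $\|\widehat\Theta\|_\infty\le1$ and $\|\widehat\Delta\|_F^2\ge(1-2m/N)\|\Theta^*\|_F^2$.*

**Remarks:**

1. Let $M(N,\bar\delta)$ be the size of the smallest recovering set, maximized over all norms and targets with $\delta\le\bar\delta$. If $\bar\delta\to\infty$ and $N/\bar\delta\to\infty$, then
$$M(N,\bar\delta)=(1+o(1))\sqrt{\frac{N\bar\delta}{\log(N/\bar\delta)}}.$$
The upper bound holds because the bound in Theorem 1a increases with $\delta$. For the lower bound, fix $0<\varepsilon<1$ and take $m=\lfloor(1-\varepsilon)\sqrt{N\bar\delta/\log(N/\bar\delta)}\rfloor$. Then $2\log(9N/m)\sim\log(N/\bar\delta)$, so (4) gives $\sqrt\delta\le(1-\varepsilon+o(1))\sqrt{\bar\delta}$.

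2. The choice $p_i=\min\{1,c_0\ell_i\sqrt{\log N}\}$ satisfies (3), and $\mathbb E|\Omega|\le c_0\sqrt{N\delta\log N}$. If $\delta\le N^{1-\gamma}$, the logarithm can be removed. Include all entries with $\ell_i>N^{-\gamma/4}$, of which there are at most $\sqrt{N\delta}$. For the others take $p_i=\min\{1,c_\gamma\ell_i\}$ with $c_\gamma$ large. Then $\mathbb E|\Omega|=O_\gamma(\sqrt{N\delta})$.

3. Uniform sampling does not require knowing the individual scores. It succeeds with $O(\sqrt{\mu N\delta\log N})$ expected entries, and with $O_\gamma(\sqrt{\mu N\delta})$ if $\mu\delta\le N^{1-\gamma}$.

4. In Theorem 2 take $d_1=d_2$ and $m=\lfloor N^{3/4}\rfloor$. Then $\delta=O(\sqrt N\log N)$, so $m\gg\delta\log d$. Also $\delta\to\infty$ by Theorem 1a. At zero noise, Theorems 1a–1b of Gunasekar et al. (2016) would give relative error tending to $0$ with high probability. In fact it tends to $1$ for every $\Omega$, and their entrywise constraint does not change the solutions. The gap is in their Appendix B, where a theorem of Talagrand about compact groups is applied to a set that is not a group.

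### 3.1 Complexity Measures for Localized Measurements

The first intermediate result shows that the cost of using entries, beyond order $\delta$, comes from the centre of the cone.

**Theorem 3 (Completion Number).** *For every nonzero closed convex cone $C$, with centre $s$, and every $v\in C^\circ$,*

$$\tau(C)\le5\delta(C)+\sum_i\min\{1,\,4|v_i-s_i|\}.\tag{5}$$

*In particular $\tau(C)\le5\delta(C)+4\|s\|_1$. Moreover, with the infimum taken over positive diagonal maps $D$ of $\mathbb R^N$,*

$$\tfrac15\,\tau(C)\ \le\ \inf_D\big\{\delta(DC)+\|s(DC)\|_1\big\}\ \le\ 2\,\tau(C).\tag{6}$$

The second replaces restricted strong convexity on the non-spiky part of the error cone.

**Theorem 4 (Restricted Isometry in $\ell_1$).** *Let $\nu_i\ge\ell_i$ be positive weights, and put $\|\Delta\|_\nu=\sum_i\nu_i|\Delta_i|$ and $S=\{\Delta\in\mathcal T:\|\Delta\|_\nu\le1\}$. Then*

$$\sup_{\Delta\in S}\|\Delta\|_F\le\sqrt{2\pi},\qquad w_G(S)\le\sqrt{2e\log N}.\tag{7}$$

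*If (3) holds with $\nu_i$ in place of $\ell_i$, then with probability at least $1-2N^{-2}$,*

$$\tfrac12\|\Delta\|_\nu\le\sum_{i\in\Omega}\frac{\nu_i}{p_i}|\Delta_i|\le\tfrac32\|\Delta\|_\nu\qquad\text{for all }\Delta\in\mathcal T.\tag{8}$$

### 3.2 Nuclear and Spectral $k$-Support Norms

Let $\Theta^*=U\operatorname{diag}(\sigma)V^\top$ have rank $r$, and let $T$ be the tangent space at $\Theta^*$ to the matrices of rank $r$. For the nuclear norm, and for the spectral $k$-support norm with $k\le r$, the known subdifferential formulas (Watson, 1992; Richard et al., 2014) give

$$\mathcal T=\{\Delta:\langle B,\Delta\rangle+\|\Pi_{T^\perp}\Delta\|_*\le0\},\qquad B=U\operatorname{diag}(b)V^\top.\tag{9}$$

For the nuclear norm $b_j=1$. For the $k$-support norm $b_j=\max\{1,\sigma_j/\theta\}$, where $\theta$ is the largest solution of $\sum_j\min\{1,\sigma_j/\theta\}=k$.

**Lemma 5.** *Suppose $\mathcal T$ has the form (9), with $r\le\min(d_1,d_2)/2$. Suppose the squared row norms of $U$ and $V$ are at most $\mu_0r/d_1$ and $\mu_0r/d_2$. Then*

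$$\mu\le2\mu_0+\frac{N\|B\|_\infty^2}{\|B\|_F^2}+4 .$$

The proof is in Appendix A. For $B=UV^\top$, the second term is the parameter $\mu_1^2$ of Candès and Recht (2009). So their two incoherence conditions imply ours.

## 4 Discussions and Related Work

**Sample Complexity:** Theorem 1a is an existence result, and its set depends on the target. Some dependence is unavoidable, since the target may have a single nonzero entry. Particular norms, such as the nuclear norm, need far fewer entries than the general bound. Example 3 shows that $\delta$ and $\mu$ alone cannot detect this.

The factor $\sqrt{\log N}$ in (3) cannot be replaced by $o(\sqrt{\log N})$ in general (Appendix B). When $\delta\le N^{1-\gamma}$ and $\mu=1$, our upper bound for uniform sampling exceeds the lower bound by a factor $O_\gamma(\sqrt{\log N})$. We have not closed this gap.

**Error Bounds:** Take uniform sampling and $\lambda=2\xi\sqrt{|\Omega|}$ for noise level $\xi$. Theorem 1b then bounds the mean absolute error by about $8\xi$, with no term that survives at $\xi=0$. Equations (7) and (8) also give restricted strong convexity on all of $\mathcal T$:

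$$\frac N{|\Omega|}\|P_\Omega\Delta\|_2^2\ge\frac{(pN/|\Omega|)^2}{8\pi\mu\delta}\|\Delta\|_F^2 .$$

The dependence on $\delta$ is optimal up to a logarithm (Appendix B).

**Related Work and Future Directions:** The closest recovery result is that of Chen et al. (2015), who recover any $n\times n$ matrix of rank $r$ from $O(rn\log^2n)$ leveraged entries by nuclear norm minimization. The closest geometric results are the coordinate low-$M^*$ estimates of Giannopoulos and Milman (1997). These bound the inradius of coordinate projections of symmetric bodies. For the polar of a cone, the difficulty is to place the origin inside the projection at all. Fu et al. (2026) show that Gaussian width need not control restricted eigenvalues of heavy-tailed designs. Their example, like that of Theorem 2, combines an anchor direction with a polyhedral perturbation.

Several ingredients of our proofs have precedents. Theorem 3 uses the minimax concave penalty of Zhang (2010). Chen, Xu and Ye (2010) bound the support of local minimizers through second-order conditions. Exploiting the nearly flat directions of a smooth potential is central to discrepancy-based sparsification (Reis and Rothvoss, 2020; Lau et al., 2024). The step from (7) to (8) follows the pattern of $\ell_1$ subspace embeddings (Talagrand, 1990; Cohen and Peng, 2015), and square-root leverage sampling was used for subspaces by Munteanu et al. (2018). For a subspace, $\Pi_CG$ is Gaussian and (7) is immediate. For a cone we first smooth the projection and apply hypercontractivity.

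Two questions remain: the exact worst-case curve when $\delta$ is proportional to $N$, and whether uniform sampling attains the constant of Theorem 1a when $\mu=1$ and $\delta\le N^{1-\gamma}$.

## 5 Proofs

We first deduce Theorem 1 from Theorems 3 and 4, and then prove Theorems 2–4.

### 5.1 Proof of Theorem 1

#### 5.1.1 Selected Entries

If $L$ is at most any fixed constant, the claim follows from $\tau\le N$ by enlarging $c_1$. So assume $L$ is large. We construct $v\in C^\circ$ that nearly equals $s$ outside a small random set, and then apply (5).

Put $X=\Pi_CG$, $\varepsilon=\sqrt{\delta/N}=e^{(1-L)/2}$ and $q=\varepsilon L^9$. Define $t$ by $\mathbb P(g>t)=q$, and let $\beta=\mathbb E[g\mid g>t]$. The usual Gaussian tail estimates give

$$t^2=L-O(\log L),\qquad\beta\ge t\ge2.$$

Call $i$ *light* if $|s_i|\le\varepsilon L^3$, and *heavy* otherwise. Since $\|s\|_F^2\le\delta$,

$$\sum_{i\text{ heavy}}|s_i|\le\frac{\delta}{\varepsilon L^3}=\frac{\sqrt{N\delta}}{L^3}.\tag{10}$$

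Set $p_i=0$ for heavy $i$. For light $i$ define $p_i$ by

$$\frac{p_i}{1-p_i}=\Big(1+\frac1L\Big)\frac{|s_i|}{\beta}.$$

Then $p_i\le\varepsilon L^3$, so $p_i/q\le L^{-6}$. Let $\zeta_i$ be Bernoulli variables with means $p_i/q$, independent of each other and of $G$, and put

$$\omega_i=\zeta_i\,\mathbb I\{\operatorname{sign}(s_i)G_i<-t\}.$$

The pairs $(G_i,\omega_i)$ are independent. Also $\mathbb E\omega_i=p_i$ and $\mathbb E[G_i\omega_i]=-\operatorname{sign}(s_i)p_i\beta$. Hence, on the event $\omega_i=0$,

$$\mathbb E[G_i\mid\omega]=\begin{cases}(1+1/L)s_i&\text{if $i$ is light,}\\0&\text{if $i$ is heavy.}\end{cases}\tag{11}$$

The thinning by $\zeta$ makes $\omega$ reveal little about any function of $G$. The next lemma is a case of the tensorization of maximal correlation (Witsenhausen, 1975). It is proved in Appendix A.

**Lemma 6.** *If $f(G)$ is centered and square integrable, then $\mathbb E\big(\mathbb E[f(G)\mid\omega]\big)^2\le L^{-6}\,\mathbb Ef(G)^2$.*

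Let $W=\mathbb E[X-s\mid\omega]$. Applying the lemma to each entry gives $\mathbb E\|W\|_F^2\le L^{-6}\delta$, so $\mathbb E\|W\|_1\le L^{-3}\sqrt{N\delta}$. Since $G-X\in C^\circ$ and $C^\circ$ is a closed convex cone,

$$v=L\,\mathbb E[G-X\mid\omega]\in C^\circ,\qquad v-s=L\,\mathbb E[G\mid\omega]-(L+1)s-LW.$$

Suppose $\omega_i=0$. By (11), $v_i-s_i$ equals $-LW_i$ for light $i$ and $-(L+1)s_i-LW_i$ for heavy $i$. Each $i$ with $\omega_i=1$ contributes at most $1$ to (5). Averaging (5) over $\omega$ and using (10), we obtain

$$\tau(C)\le5\delta+\sum_ip_i+\frac{8L+4}{L^3}\sqrt{N\delta}\le\sqrt{N\delta}\,\Big(5\varepsilon+\frac{1+1/L}{t}+\frac{12}{L^2}\Big).$$

The last step uses $\|s\|_1\le\sqrt{N\delta}$. The bracket equals $L^{-1/2}(1+O(\log L/L))$. ∎

#### 5.1.2 Sampled Entries

The cone $\mathcal T$ has nonempty interior, so every $\ell_i$ is positive. With $\nu_i=\ell_i$, (8) shows that $\mathcal T\cap\ker P_\Omega=\{0\}$.

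For uniform sampling take $\nu_i=\max_j\ell_j=\sqrt{\mu\delta/N}$. Since $\Theta^*$ is feasible in (2), we have $\widehat\Delta\in\mathcal T$ and $\|P_\Omega\widehat\Delta\|_2\le2\lambda$. By (8),

$$\|\widehat\Delta\|_1\le\frac2p\|P_\Omega\widehat\Delta\|_1\le\frac{4\lambda\sqrt{|\Omega|}}p.$$

The Frobenius bound is the first part of (7). ∎

### 5.2 Proof of Theorem 2

Let $Q=\{u:\|u\|_\infty\le(m+1)/m,\ \|u\|_1\le m+1\}$. Then $\mathcal R$ is the norm whose unit ball is $\operatorname{conv}(Q\cup\{\pm\mathbf 1\})$. Since $N\ge m+1$, we have $\mathcal R(\mathbf 1)=1$. Example 2 gives $\mu=1$.

**Failure of recovery.** The matrix $\mathbf 1_\Omega$ is feasible, and its norm is at most $m/(m+1)$. Every feasible $\Theta$ has an entry equal to $1$. The expression minimized in the definition of $\mathcal R(\Theta)$ is therefore at least

$$|t|+\frac m{m+1}|1-t|\ge\frac m{m+1}+\frac{|t|}{m+1}.$$

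So for a solution $\widehat\Theta$ the optimal $t$ is $0$. It follows that $\|\widehat\Theta\|_\infty\le1$ and $\|\widehat\Theta\|_1\le m$. Hence $\|\widehat\Theta-\mathbf 1\|_F^2\ge N-2m$.

**Statistical dimension.** If $\mathcal R(\mathbf 1+\Delta)\le1$, then $\mathbf 1+\Delta\in t\mathbf 1+(1-|t|)Q$ for some $|t|\le1$. Thus $\Delta\in(1-t)(Q-\mathbf 1)$, and $\mathcal T\subseteq\operatorname{cone}(Q-\mathbf 1)$. Every $u\in Q$ satisfies $\|u-\mathbf 1\|_F^2\ge N-2m-2$. Let $Z$ be the sum of the $m$ largest numbers $|G_i|$. By (1),

$$\|\Pi_{\mathcal T}G\|_F\le\frac{|\langle G,\mathbf 1\rangle|+\frac{m+1}mZ}{\sqrt{N-2m-2}}.$$

The variable $Z$ is a maximum of at most $(2eN/m)^m$ centered Gaussians of variance $m$. Hence $\mathbb EZ\le m\sqrt{2\log(2eN/m)}$, and $\operatorname{Var}Z\le m$ by the Gaussian Poincaré inequality. So $\mathbb EZ^2\le2m^2\log(9N/m)$. The triangle inequality in $L_2$ gives (4). ∎

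### 5.3 Proof of Theorem 3

We find a sparse vector in the interior of a polar cone by minimizing a potential plus a concave penalty. The penalty pays for the large entries. Each small nonzero entry forces a direction of high curvature, and the value of the potential bounds the number of such directions.

**Removing lines.** The subspace $C\cap(-C)$ has dimension at most $\delta=\delta(C)$, by (1). Choose a set $\Omega_0$ of at most $\delta$ entries such that $P_{\Omega_0}$ is injective on it. The cone $C_1=C\cap\ker P_{\Omega_0}$ contains no line. Its polar $K=C_1^\circ$ therefore has nonempty interior, and $K\supseteq C^\circ$.

**The potential.** Let

$$F(a)=\tfrac12\mathbb E\|\Pi_K(a+G)\|_F^2.$$

This function is convex and smooth. Viewing matrices as column vectors, Gaussian integration by parts gives

$$\nabla F(a)=\mathbb E\,\Pi_K(a+G),\qquad H(a):=\nabla^2F(a)=\mathbb E\big[\Pi_K(a+G)\,G^\top\big].$$

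The matrix $H(a)$ is also the expected Jacobian of $\Pi_K$ at $a+G$. This Jacobian is positive semidefinite almost everywhere and equals $I$ on the interior of $K$. So $H(a)$ is positive definite.

Let $F^*$ be the convex conjugate of $F$, and define the lower semicontinuous function

$$\Phi(z)=N-\|z\|_F^2+2F^*(z).$$

It has three properties.

(i) $\Phi\ge0$. Indeed $F^*(z)\ge\|z\|_F^2-F(z)$ and $2F(z)\le N+\|z\|_F^2$.

(ii) Let $Y$ be a square integrable function of $G$ with values in $K$. Then

$$\Phi(\mathbb EY)\le\mathbb E\|Y-\mathbb EY-G\|_F^2,$$

with equality if $Y=\Pi_K(a+G)$ for some $a$. To see this, note that (1) gives, for every $a$,

$$\langle a,\mathbb EY\rangle-F(a)\le\tfrac12\mathbb E\|Y\|_F^2-\mathbb E\langle Y,G\rangle,$$

with equality when $Y=\Pi_K(a+G)$. Take the supremum over $a$ and expand the square.

(iii) If $z=\nabla F(a)$, then $\|I-H(a)\|_F^2\le\Phi(z)$. Take $Y=\Pi_K(a+G)$. The coefficients of $(Y-z-G)_i$ against the orthonormal variables $G_j$ are $(H(a)-I)_{ij}$. Apply Bessel's inequality, sum over $i$, and use the equality case of (ii).

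**The minimization.** Let $\psi(t)=4|t|-4t^2$ for $|t|\le\frac12$, and $\psi(t)=1$ otherwise. Then $0\le\psi(t)\le\min\{1,4|t|\}$. For $\varepsilon>0$ put

$$J(z)=4\Phi(z)+\sum_i\psi(z_i)+\varepsilon\|z\|_1.$$

The random matrix $Y=v+G-\Pi_CG$ lies in $C^\circ\subseteq K$ and has mean $v-s$. By (ii), $\Phi(v-s)\le\mathbb E\|\Pi_CG-s\|_F^2\le\delta$. By (i), $J$ is coercive. It therefore has a minimizer $z$, and

$$J(z)\le4\delta+\sum_i\min\{1,4|v_i-s_i|\}+\varepsilon\|v-s\|_1.\tag{12}$$

The difference $J-8F^*$ is locally Lipschitz. By minimality, no directional derivative of $F^*$ at $z$ equals $-\infty$. A convex function with this property has a subgradient at $z$ (Rockafellar, 1970, Theorem 23.3). Call it $a$, so that $z=\nabla F(a)$. By the inverse function theorem, $F^*$ is smooth near $z$, with Hessian $H(a)^{-1}$ at $z$.

**Counting the support.** Let $A=\{i:0<|z_i|<\frac12\}$. Along any direction $u$ supported on $A$, the function $J$ is twice differentiable at $z$. Its second derivative is nonnegative, so

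$$8\,u^\top\big(H(a)^{-1}-I\big)u-8\|u\|_F^2\ge0.$$

By the Courant–Fischer theorem, $H(a)$ has at least $|A|$ eigenvalues that are at most $\frac12$. Then (iii) gives $|A|\le4\Phi(z)$. Each entry with $|z_i|\ge\frac12$ contributes $1$ to $\sum_i\psi(z_i)$. Hence

$$|\operatorname{supp}z|\le J(z).\tag{13}$$

Now let $\Delta\in C_1$ be nonzero. The variable $\langle\Delta,\Pi_K(a+G)\rangle$ is never positive. It is negative when $a+G$ lies in the interior of $K$, which has positive probability. So $\langle\Delta,z\rangle<0$, and $\Delta$ cannot vanish on $\operatorname{supp}z$.

Thus $\Omega=\Omega_0\cup\operatorname{supp}z$ satisfies $C\cap\ker P_\Omega=\{0\}$. Combining (12) and (13) and letting $\varepsilon\to0$ proves (5).

**Proof of (6).** Diagonal maps preserve supports, so $\tau(DC)=\tau(C)$. The left inequality follows from (5) with $v=0$.

For the right inequality let $\Omega$ attain $\tau(C)$. By compactness there is $\kappa$ with $\|x\|_F\le\kappa\|P_\Omega x\|_2$ on $C$. Let $D$ equal $1$ on $\Omega$ and $\varepsilon$ elsewhere. Every $x\in DC$ then satisfies $\|P_{\Omega^c}x\|_2\le\varepsilon\kappa\|x\|_F$. For $X=\Pi_{DC}G$ it follows that

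$$\|X\|_F\le\|P_\Omega G\|_2+\varepsilon\kappa\|G\|_F,\qquad\|X\|_1\le\big(\sqrt{|\Omega|}+\varepsilon\kappa\sqrt N\big)\|X\|_F.$$

Both $\delta(DC)$ and $\|s(DC)\|_1$ are therefore at most $|\Omega|+O(\varepsilon)$. ∎

### 5.4 Proof of Theorem 4

Since $x-\Pi_{\mathcal T}x\in\mathcal T^\circ$,

$$\langle x,\Delta\rangle\le\langle\Pi_{\mathcal T}x,\Delta\rangle\qquad\text{for all }x\in\mathbb R^N,\ \Delta\in\mathcal T.\tag{14}$$

**Radius.** Take $x=G$ and average the positive parts:

$$\frac{\|\Delta\|_F}{\sqrt{2\pi}}=\mathbb E\langle G,\Delta\rangle_+\le\sum_i|\Delta_i|\,\mathbb E|(\Pi_{\mathcal T}G)_i|\le\|\Delta\|_\nu.$$

**Width.** Let $q=2\log N\ge2$ and $\rho=(q-1)^{-1/2}$. With $G'$ an independent copy of $G$, define

$$T_\rho f(G)=\mathbb E_{G'}f\big(\rho G+\sqrt{1-\rho^2}\,G'\big).$$

Nelson's (1973) hypercontractive inequality states that $\|T_\rho f\|_{L_q}\le\|f\|_{L_2}$. Let $Z=(T_\rho\Pi_{\mathcal T})(G)$, so that $\|Z_i\|_{L_q}\le\ell_i\le\nu_i$.

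Apply (14) with $x=\rho G+\sqrt{1-\rho^2}\,G'$ and average over $G'$. This gives $\rho\langle G,\Delta\rangle\le\langle Z,\Delta\rangle$ for all $\Delta\in\mathcal T$. Consequently

$$w_G(S)\le\frac1\rho\,\mathbb E\max_i\frac{|Z_i|}{\nu_i}\le\frac{N^{1/q}}\rho\le\sqrt{2e\log N}.$$

**Sampling.** For $0<p<1$ define $t_p$ by $\mathbb P(g>t_p)=p$, and put

$$h(p)=\mathbb E[g\mid g>t_p]-\mathbb E[g\mid g\le t_p].$$

Then $h(p)\ge\max\{\sqrt{2/\pi},t_p\}\ge c\sqrt{\log(e/p)}$ for a universal $c>0$. Take $c_0=16/c$.

If $p_i<1$, realize the indicator of $i\in\Omega$ as $\omega_i=\mathbb I\{G_i>t_{p_i}\}$. Then $\mathbb E[G_i\mid\omega]=h(p_i)(\omega_i-p_i)$, and we set $b_i=\nu_i/(p_ih(p_i))$. If $p_i=1$, set $\omega_i=1$ and $b_i=0$. In both cases

$$\frac{\nu_i}{p_i}(\omega_i-p_i)=b_i\,\mathbb E[G_i\mid\omega],\qquad 0\le b_i\le b:=\frac1{16\sqrt{\log N}}.$$

For each choice of sign define

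$$V_\pm=\sup_{\Delta\in S}\ \pm\sum_i\frac{\nu_i}{p_i}(\omega_i-p_i)|\Delta_i|,\qquad f_\pm(G)=\sup_{\Delta\in S}\ \pm\sum_ib_iG_i|\Delta_i|.$$

By Jensen's inequality, $V_\pm\le\mathbb E[f_\pm\mid\omega]$.

The map $\Delta\mapsto(b_i|\Delta_i|)_i$ is $b$-Lipschitz. The Sudakov–Fernique inequality therefore gives $\mathbb Ef_\pm\le b\,w_G(S)<\frac16$. By the radius bound, $f_\pm$ is $b\sqrt{2\pi}$-Lipschitz. Jensen's inequality and Gaussian concentration then give, for $u>0$,

$$\mathbb Ee^{uV_\pm}\le\mathbb Ee^{uf_\pm}\le\exp\big(u/6+\pi b^2u^2\big).$$

Optimizing over $u$,

$$\mathbb P\big(V_\pm>\tfrac12\big)\le\exp\Big(-\frac1{36\pi b^2}\Big)\le N^{-2}.$$

Outside these two events, (8) follows by homogeneity. ∎

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 5

Let $\bar B=B/\|B\|_F$ and $T_0=T\cap B^\perp$. The cone (9) is the orthogonal sum of $T_0$ and a cone in $\mathbb R\bar B\oplus T^\perp$. Hence

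$$\Pi_{\mathcal T}G=\Pi_{T_0}G-t\bar B+W,$$

where $W\in T^\perp$ and $(t,W)$ is independent of $\Pi_{T_0}G$. Also $\mathbb Et^2+\mathbb E\|W\|_F^2\le\delta$.

The law of $(t,W)$ is unchanged when $W$ is multiplied on either side by an orthogonal map of the corresponding complementary singular subspace. So the three summands are uncorrelated, and $W$ is isotropic in $T^\perp$. For the entry in row $j$ and column $l$, this bounds the leverage score by

$$\|U^\top e_j\|_2^2+\|V^\top e_l\|_2^2+\delta\bar B_{jl}^2+\frac{\delta}{(d_1-r)(d_2-r)}.$$

The first two terms sum to at most $\mu_0rd/N$, and the last is at most $4\delta/N$. Finally $\delta\ge\dim T_0=r(d-r)-1\ge rd/2$. Multiplying by $N/\delta$ gives the claim. ∎

### A.2 Proof of Lemma 6

For $p_i>0$ put $\chi_i=(\omega_i-p_i)/\sqrt{p_i(1-p_i)}$. The products $\chi_A=\prod_{i\in A}\chi_i$ form an orthonormal basis for the functions of $\omega$. The variables $\tilde\chi_i=\mathbb E[\chi_i\mid G]$ are independent and centered, with

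$$\mathbb E\tilde\chi_i^2=\frac{p_i}q\cdot\frac{1-q}{1-p_i}\le L^{-6}.$$

Their products $\tilde\chi_A=\mathbb E[\chi_A\mid G]$ are therefore orthogonal, with squared norm at most $L^{-6}$ when $A\ne\emptyset$. By Parseval's identity and Bessel's inequality,

$$\mathbb E\big(\mathbb E[f\mid\omega]\big)^2=\sum_{A\ne\emptyset}(\mathbb Ef\chi_A)^2=\sum_{A\ne\emptyset}(\mathbb Ef\tilde\chi_A)^2\le L^{-6}\,\mathbb Ef^2.\qquad∎$$

## Appendix B: Examples

### B.1 The Robust PCA Norm

Let $n\ge4$ and $a=\sqrt{(\log n)/n}$, so that $a\ge2/n$. The dual of the norm in Example 3 is $\max\{\|Y\|_{\rm op},\|Y\|_\infty/a\}$. Testing against $\mathbf 1/n$ shows that $\mathcal R(\mathbf 1)=n$.

Let $G_\perp$ be the projection of $G$ onto the matrices with zero row and column sums. Put $t=\max\{\|G_\perp\|_{\rm op},\,2\|G_\perp\|_\infty/a\}$. The matrix $Y=t\mathbf 1/n+G_\perp$ has dual norm $t$ and satisfies $\langle Y,\mathbf 1\rangle=tn$. So $Y\in\mathcal T^\circ$, and

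$$\delta\le\mathbb E\|G-Y\|_F^2=2n-1+\mathbb Et^2=O(n).$$

If $|\Omega|<n/a$, then $\mathcal R(\mathbf 1_\Omega)\le a|\Omega|<n$, so $\Omega$ does not recover $\mathbf 1$.

Now let $\Omega$ be any nonempty set that misses some entry $i$. The matrix $\Delta=(n/a)\mathbf 1_{\{i\}}-\mathbf 1$ lies in $\mathcal T$. It satisfies $\frac N{|\Omega|}\|P_\Omega\Delta\|_2^2=n^2$, while $\|\Delta\|_F^2$ has order $n^3/\log n$. The restricted strong convexity parameter on $\mathcal T$ is thus $O(\log N/\delta)$.

### B.2 The Logarithm in Condition (3)

Let $n$ be a power of two and $N=4^n$. Split the entries into blocks of size $n$, and let $E$ be the space of matrices that are constant on each block. Take $\Theta^*=\mathbf 1$ and

$$\mathcal R(\Theta)=\|\Pi_E\Theta\|_F+N\|\Pi_{E^\perp}\Theta\|_F.$$

Every $\Delta\in\mathcal T$ satisfies $\|\Pi_{E^\perp}\Delta\|_F\le\|\Delta\|_F/N$. Hence $\delta\le4N/n$, and by symmetry $\ell_i\le2/\sqrt n=O(1/\sqrt{\log N})$.

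At $p=\frac12$, each of the $N/n$ blocks is missed independently with probability $N^{-1/2}$. Some block is therefore missed with probability tending to one. Setting that block to zero lowers the norm, so recovery fails. Thus $\sqrt{\log N}$ in (3) cannot be replaced by $o(\sqrt{\log N})$.
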